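\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Convergence Proof for Accelerated Stochastic Algorithms\\ in Nonconvex Finite-sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the main theorem of Lan and Yang on the randomized accelerated proximal gradient (RapGrad) method for nonconvex finite-sum problems. The method and its parameters are unchanged, and the constants $36$ and $4$ in the theorem improve to $6$ and $2$. For the inner loop, we add three elementary relations and find that one potential contracts at each step, up to an explicit error with mean zero. For the outer loop, one telescoping inequality gives both assertions of the theorem. As a supplement, we apply the same argument to the multi-block method RapDual when the condition number is at least $2$.

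\medskip
\noindent\textbf{Keywords:} nonconvex optimization, finite sums, acceleration, proximal-point method, potential function.
\end{abstract}

\noindent\textbf{AMS subject classification:} 90C26, 90C25, 90C06

\section{Introduction}
Many estimation problems in machine learning combine a large number of smooth losses with a mildly nonconvex penalty. They lead to the problem
\begin{equation}\label{problem}
\min_{x\in X}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},
\end{equation}
where $X\subseteq\R^n$ is closed and convex and, for some $0<\mu\le L$ and all $x,y\in\R^n$,
\begin{align}
\|\nabla f_i(x)-\nabla f_i(y)\|&\le L\|x-y\|,\label{smooth}\\
f_i(x)-f_i(y)-\la\nabla f_i(y),x-y\ra&\ge-\tfrac\mu2\|x-y\|^2.\label{weak}
\end{align}
Remark~\ref{rem:domain} explains why these conditions are stated on all of $\R^n$. We let $x^*$ be an optimal solution of \eqref{problem}.

We first recall how many component gradients suffice to reach $\E\|\nabla f(x)\|^2\le\epsilon$ when $X=\R^n$, keeping only the leading term in $\epsilon$. Gradient descent uses $\mathcal O(mL/\epsilon)$ of them \cite{Nes}. Variance reduction lowers this number to $\mathcal O(m^{2/3}L/\epsilon)$ \cite{AH,Reddi} and further to $\mathcal O(\sqrt mL/\epsilon)$ \cite{Spider}. Lan and Yang \cite{LY} introduced RapGrad to take advantage of a large ratio $L/\mu$. Their main theorem \cite[Theorem 2.2]{LY} gives the bound $\mathcal O((m\mu+\sqrt{mL\mu})/\epsilon)$, up to a factor logarithmic in $L/\mu$, with only one full gradient in the entire run.

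The only proof of this theorem that we know is the one in \cite{LY} (see also \cite[Chapter 6]{Lan}). It adapts the analysis of the randomized primal-dual gradient method by Lan and Zhou \cite{LZ}. A gap function is evaluated at virtual iterates, in which all components are updated, and is summed with weights over the inner loop. The resulting products of gradient differences and primal differences are regrouped across iterations and estimated under six conditions on the parameters. In the outer loop, an induction then bounds the error of each subproblem in terms of all the earlier ones.

Other methods for convex problems have been analyzed by one-step potentials. The analyses of SAGA \cite{SAGA} and of its accelerated variant SSNM \cite{Zhou} measure a table of stored points by their average Bregman distance to the solution. The argument for SSNM relies on a second, independent sample for updating the table, which RapGrad does not draw. For saddle-point problems, Chambolle and Pock \cite{CP} and Zhang and Xiao \cite{ZX} handle extrapolation by carrying a cross term and the squared last step from one iteration to the next. Potentials with a Bregman term and a gradient cross term also appear in recent work on deterministic acceleration \cite{SCR}. Our potential combines the table term of \cite{SAGA,Zhou} with the two correction terms of \cite{CP,ZX}. Counterparts of all these terms occur as boundary terms of the sums in \cite{LZ,LY}.

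Our contribution is a simpler proof, and it has three parts. Firstly, we show that this potential contracts at every inner step of RapGrad. The tool is a tangent-plane inequality with a free vector (Lemma~\ref{lem:avg}), and one choice of this vector cancels the cross terms exactly. The computation holds on each sample path. Probability is used only to say that a uniformly chosen entry of a list has the average of the list as its mean. The gap function, the virtual iterates, the regrouping and the six conditions are no longer needed.

Secondly, we measure the stored points against the exact solution of the subproblem rather than the computed one. The cost of a warm start is then the squared distance between two consecutive exact solutions. We compare the objective values at these two solutions as in \cite{LY}, but keep the term supplied by strong convexity, as is common in proximal-point analyses (e.g., \cite{DG}). This term pays for the warm start, which removes the induction over earlier subproblems.

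Thirdly, as a supplement to the main theorem, we show that Lemma~\ref{lem:avg} also yields the companion result \cite[Theorem 3.2]{LY} on multi-block problems when $L\ge2\mu$.

Section~\ref{sec:fs} states the main theorem and contains its complete proof. Section~\ref{sec:mb} treats the multi-block method, and Section~\ref{sec:end} closes with a few comments.

\subsection{Notation and terminology}
The norm is Euclidean, $[m]=\{1,\dots,m\}$, and $N_X(x)$ is the normal cone of $X$ at $x$. We put $\hat L=L+2\mu$. For a differentiable function $h$, we write
\[
V_h(x,y)=h(x)-h(y)-\la\nabla h(y),x-y\ra .
\]
Every random variable below takes finitely many values, so all expectations exist.

\section{Nonconvex finite-sum optimization}\label{sec:fs}
We recall RapGrad and state the theorem in Subsection~\ref{sec:alg}. The proof occupies Subsection~\ref{sec:proof}.

\subsection{The Algorithm}\label{sec:alg}
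The $\ell$-th outer iteration of RapGrad approximates the point
\begin{equation}\label{sub}
x_*^\ell:=\argmin_{x\in X}\big\{f(x)+\tfrac{3\mu}2\|x-\bar x^{\ell-1}\|^2\big\}.
\end{equation}
By \eqref{weak}, this objective is $2\mu$-strongly convex. It equals $\frac1m\sum_i\psi_i+\varphi$, where
\[
\psi_i(x)=f_i(x)+\mu\|x-\bar x^{\ell-1}\|^2,\qquad \varphi(x)=\tfrac\mu2\|x-\bar x^{\ell-1}\|^2 .
\]
For each component, the method stores a point $u_i$ (called $\underline x_i$ in \cite{LY}) and a gradient $y_i$.

\begin{algo}[RapGrad \cite{LY}]\label{alg:outer}
Choose $\bar x^0\in X$, and put $\bar u_i^0=\bar x^0$ and $\bar y_i^0=\nabla f_i(\bar x^0)$ for $i\in[m]$. For $\ell=1,\dots,k$, run Algorithm~\ref{alg:inner} from $x^{-1}=x^0=\bar x^{\ell-1}$, $u_i^0=\bar u_i^{\ell-1}$, $y_i^0=\bar y_i^{\ell-1}$, and put
\[
\bar x^\ell=x^s,\qquad \bar u_i^\ell=u_i^s,\qquad \bar y_i^\ell=y_i^s+2\mu(\bar x^{\ell-1}-\bar x^\ell).
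\]
Return $\bar x^{\hat\ell}$, where $\hat\ell$ is uniform on $[k]$ and independent of the run.
\end{algo}

\begin{algo}[RaGrad \cite{LY}]\label{alg:inner}
For $t=1,\dots,s$, draw $j=i_t$ uniformly from $[m]$, independently of the past, and compute
\begin{align}
\tilde x^t&=x^{t-1}+\alpha(x^{t-1}-x^{t-2}),\label{extrap}\\
u_j^t&=(\tilde x^t+\tau u_j^{t-1})/(1+\tau),\qquad y_j^t=\nabla\psi_j(u_j^t),\label{avgstep}\\
x^t&=\argmin_{x\in X}\Big\{\varphi(x)+\Big\la y_j^t-y_j^{t-1}+\frac1m\sum_i y_i^{t-1},\,x\Big\ra+\frac{\mu\eta}2\|x-x^{t-1}\|^2\Big\}.\label{proxstep}
\end{align}
For $i\ne j$, keep $u_i^t=u_i^{t-1}$ and $y_i^t=y_i^{t-1}$.
\end{algo}

Note that $y_i^t=\nabla\psi_i(u_i^t)$ throughout the run. This holds at the start and is preserved by \eqref{avgstep}. It is also preserved between subproblems, because $\nabla\psi_i$ then changes by the constant $2\mu(\bar x^{\ell-1}-\bar x^\ell)$.

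We use the notion of approximate stationarity from \cite{LY}.

\begin{definition}
A random point $x\in X$ is a \emph{stochastic $(\epsilon,\delta)$-solution} of \eqref{problem} if some random $\hat x\in X$ satisfies $\E\dist^2(\nabla f(\hat x),-N_X(\hat x))\le\epsilon$ and $\E\|x-\hat x\|^2\le\delta$.
\end{definition}

The next statement is \cite[Theorem 2.2]{LY}, with $6$ and $2$ in place of $36$ and $4$.

\begin{theorem}\label{thm:main}
Let $c=2+L/\mu$ and
\begin{equation}\label{params}
\alpha=1-\frac2{m(\sqrt{1+16c/m}+1)},\qquad \tau=\frac1{m(1-\alpha)}-1,\qquad \eta=\frac\alpha{1-\alpha}.
\end{equation}
Let $s=\lceil-\log\widetilde M/\log\alpha\rceil$, where $\widetilde M=6(5+2L/\mu)K$ and $K=\max\{6/5,L^2/\mu^2\}$. Then, for every $k\ge1$, Algorithm~\ref{alg:outer} satisfies
\begin{align*}
\E\dist^2\big(\nabla f(x_*^{\hat\ell}),-N_X(x_*^{\hat\ell})\big)&\le\frac{6\mu}k\,[f(\bar x^0)-f(x^*)],\\
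\E\|\bar x^{\hat\ell}-x_*^{\hat\ell}\|^2&\le\frac{2\mu}{kL^2}\,[f(\bar x^0)-f(x^*)].
\end{align*}
\end{theorem}

Write $D=f(\bar x^0)-f(x^*)$. By the theorem, $k=\lceil\mu D\max\{6/\epsilon,\,2/(\delta L^2)\}\rceil$ outer iterations produce a stochastic $(\epsilon,\delta)$-solution. They use $m+ks$ component gradients, and $s\le1+(m+2\sqrt{cm})\log\widetilde M$. This is the complexity bound of \cite{LY}.

\subsection{Convergence analysis for RapGrad}\label{sec:proof}
We first analyze one call of Algorithm~\ref{alg:inner} and then sum over the calls. By \eqref{smooth} and \eqref{weak},
\begin{equation}\label{twosided}
\tfrac\mu2\|x-y\|^2\le V_{\psi_i}(x,y)\le\tfrac{\hat L}2\|x-y\|^2,\qquad \hat L=c\mu .
\end{equation}
Put $\beta=1/(1-\alpha)$. From \eqref{params} we get $\tau>0$ and $\tau(1+\tau)=4c/m$, so
\begin{equation}\label{relations}
\beta=1+\eta=m(1+\tau),\qquad \eta=\alpha\beta,\qquad \mu\tau\beta=4\hat L .
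\end{equation}
In particular, $\tau\le\eta$ and $1-1/m\le\alpha$.

Our only lemma describes an averaging step such as \eqref{avgstep}.

\begin{lemma}\label{lem:avg}
Suppose that $h(0)=0$ and $0\le V_h(x,y)\le\frac{\hat L}2\|x-y\|^2$ for all $x,y\in\R^n$. Let $\tau>0$ and $u^+=(z+\tau u)/(1+\tau)$. Then, for every $w\in\R^n$,
\[
(1+\tau)h(u^+)-\tau h(u)\le\la\nabla h(u^+),z\ra+\la\nabla h(u^+)-\nabla h(u),w\ra+\tfrac{\hat L}{2\tau}\|w\|^2 .
\]
\end{lemma}

\begin{proof}
The tangent plane at $u^+$ lies below $h$. Apply this fact at $0$ and at $u-w/\tau$, with weights $1$ and $\tau$, and then apply the quadratic upper bound at $u$:
\begin{align*}
(1+\tau)h(u^+)-\la\nabla h(u^+),z+w\ra&\le h(0)+\tau h(u-w/\tau)\\
&\le\tau h(u)-\la\nabla h(u),w\ra+\tfrac{\hat L}{2\tau}\|w\|^2.\qedhere
\end{align*}
\end{proof}

The lemma gives linear convergence of the iterate and the stored points together.

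\begin{theorem}\label{thm:inner}
Consider the $\ell$-th call of Algorithm~\ref{alg:inner}, with the parameters \eqref{params}, and let $x_*=x_*^\ell$. Conditionally on the earlier calls,
\[
\E\Big[\|x^s-x_*\|^2+\frac1{2m}\sum_i\|u_i^s-x_*\|^2\Big]\le\alpha^s\Big[\|x^0-x_*\|^2+\frac cm\sum_i\|u_i^0-x_*\|^2\Big].
\]
\end{theorem}

\begin{proof}
Translate the coordinates so that $x_*=0$, and let $h_i=V_{\psi_i}(\cdot,0)$. Then $\nabla h_i=\nabla\psi_i-\nabla\psi_i(0)$ and $V_{h_i}=V_{\psi_i}$, and $\frac\mu2\|x\|^2\le h_i(x)\le\frac{c\mu}2\|x\|^2$ by \eqref{twosided}. Define
\[
H_t=\frac1m\sum_i h_i(u_i^t),\qquad G_t=\frac1m\sum_i\nabla h_i(u_i^t),\qquad d^t=x^t-x^{t-1},
\]
and the potential
\begin{equation}\label{potential}
\Phi_t=\tfrac{\mu\beta}2\|x^t\|^2+\la G_t,d^t\ra+\beta H_t+\tfrac{\mu\eta}4\|d^t\|^2 .
\end{equation}
Fix $t\ge1$, write $j=i_t$, and put
\[
\Delta=\nabla h_j(u_j^t)-\nabla h_j(u_j^{t-1}),\qquad v=G_{t-1}+\Delta,\qquad w=(1-\tfrac1m)d^t-\alpha d^{t-1}.
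\]
We compare each of the first three terms of $\Phi_t$ with $\alpha$ times its previous value.

The objective of \eqref{proxstep} has gradient $g+v+\mu x^t+\mu\eta d^t$ at $x^t$, where $g$ is the gradient of the objective of \eqref{sub} at $0$. Optimality of $x^t$ gives $\la g+v+\mu x^t+\mu\eta d^t,x^t\ra\le0$, and optimality of $0$ gives $\la g,x^t\ra\ge0$. We use $2\la d^t,x^t\ra=\|x^t\|^2-\|x^{t-1}\|^2+\|d^t\|^2$ and discard $\frac\mu2\|x^t\|^2$ to obtain
\begin{equation}\label{first}
\tfrac{\mu\beta}2\big(\|x^t\|^2-\alpha\|x^{t-1}\|^2\big)\le-\la v,x^t\ra-\tfrac{\mu\eta}2\|d^t\|^2 .
\end{equation}
Next, $G_t=v-(1-\frac1m)\Delta$, $G_{t-1}=v-\Delta$ and $d^t-\alpha d^{t-1}=x^t-\tilde x^t$. Hence
\begin{equation}\label{second}
\la G_t,d^t\ra-\alpha\la G_{t-1},d^{t-1}\ra=\la v,x^t-\tilde x^t\ra-\la\Delta,w\ra .
\end{equation}
Finally, only the $j$-th stored point moves. By \eqref{relations} and Lemma~\ref{lem:avg} with $z=\tilde x^t$,
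\begin{align}
\beta(H_t-\alpha H_{t-1})&=H_{t-1}+(1+\tau)\big[h_j(u_j^t)-h_j(u_j^{t-1})\big]\notag\\
&\le\la v,\tilde x^t\ra+\la\Delta,w\ra+\tfrac{\mu\beta}8\|w\|^2+\xi_t,\label{third}
\end{align}
where
\[
\xi_t=H_{t-1}-h_j(u_j^{t-1})+\la\nabla h_j(u_j^{t-1})-G_{t-1},\tilde x^t\ra .
\]

When we add \eqref{first}, \eqref{second} and \eqref{third}, the terms with $v$ and $\Delta$ cancel. Thus
\[
\Phi_t-\alpha\Phi_{t-1}\le\xi_t+\tfrac{\mu\beta}8\big(\|w\|^2-2\alpha\|d^t\|^2-2\alpha^2\|d^{t-1}\|^2\big)\le\xi_t ,
\]
where the last step uses $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and $(1-1/m)^2\le\alpha$. The points $u_i^{t-1}$ and $\tilde x^t$ are determined before $j$ is drawn, and the average of $\xi_t$ over $j\in[m]$ is zero. Therefore $\E\Phi_s\le\alpha^s\Phi_0$.

It remains to compare $\Phi_0$ and $\Phi_s$ with distances. Since $d^0=0$,
\[
\Phi_0\le\frac{\mu\beta}2\Big[\|x^0\|^2+\frac cm\sum_i\|u_i^0\|^2\Big].
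\]
By $h_i\ge0$ and the upper bound in \eqref{twosided},
\begin{equation}\label{lower}
0\le\frac\beta{2m}\sum_i h_i\Big(u_i^s+\frac2\beta d^s\Big)\le\frac\beta2H_s+\la G_s,d^s\ra+\frac{\hat L}\beta\|d^s\|^2 .
\end{equation}
As $\hat L/\beta=\mu\tau/4\le\mu\eta/4$, we conclude that
\[
\Phi_s\ge\frac{\mu\beta}2\|x^s\|^2+\frac\beta2H_s\ge\frac{\mu\beta}2\Big[\|x^s\|^2+\frac1{2m}\sum_i\|u_i^s\|^2\Big].\qedhere
\]
\end{proof}

The main theorem now follows from one telescoping sum.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $x_*^0=\bar x^0$ and
\begin{gather*}
a_\ell=\E\|x_*^\ell-\bar x^{\ell-1}\|^2,\qquad b_\ell=\E\|x_*^\ell-x_*^{\ell-1}\|^2,\\
e_\ell=\E\Big[\|\bar x^\ell-x_*^\ell\|^2+\frac1{2m}\sum_i\|\bar u_i^\ell-x_*^\ell\|^2\Big],
\end{gather*}
so that $e_0=0$. On the right-hand side of Theorem~\ref{thm:inner}, bound each squared distance by $\|z-x_*^\ell\|^2\le2\|z-x_*^{\ell-1}\|^2+2\|x_*^\ell-x_*^{\ell-1}\|^2$. Since $\alpha^{-s}\ge\widetilde M=3K(4c+2)$, this gives
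\begin{equation}\label{warm}
e_\ell\le\alpha^s\big[4c\,e_{\ell-1}+(2c+2)b_\ell\big]\le\frac{e_{\ell-1}+b_\ell}{3K}.
\end{equation}
Now compare the values of the $2\mu$-strongly convex objective of \eqref{sub} at its minimizer $x_*^\ell$ and at $x_*^{\ell-1}\in X$:
\[
\E f(x_*^\ell)+\tfrac{3\mu}2a_\ell+\mu b_\ell\le\E f(x_*^{\ell-1})+\tfrac{3\mu}2e_{\ell-1}.
\]
By \eqref{warm} we have $b_\ell\ge3Ke_\ell-e_{\ell-1}$, and so
\[
\tfrac32a_\ell+3Ke_\ell-\tfrac52e_{\ell-1}\le\tfrac1\mu\,\E\big[f(x_*^{\ell-1})-f(x_*^\ell)\big].
\]
Sum over $\ell\in[k]$. Since $e_0=0$, $3K-\frac52\ge\frac K2$ and $f(x_*^k)\ge f(x^*)$, we get
\begin{equation}\label{final}
\frac32\sum_{\ell=1}^k a_\ell+\frac K2\sum_{\ell=1}^k e_\ell\le\frac D\mu .
\end{equation}
Optimality in \eqref{sub} means that $\nabla f(x_*^\ell)+3\mu(x_*^\ell-\bar x^{\ell-1})\in-N_X(x_*^\ell)$. Hence the first expectation in the theorem is at most $\frac{9\mu^2}k\sum_\ell a_\ell\le\frac{6\mu D}k$. The second is at most $\frac1k\sum_\ell e_\ell\le\frac{2D}{k\mu K}\le\frac{2\mu D}{kL^2}$.
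\end{proof}

\begin{remark}\label{rem:domain}
In \cite{LY}, conditions \eqref{smooth} and \eqref{weak} are written for points of $X$. They have to be read on $\R^n$, as smoothness and convexity are in \cite{LZ}, because the method evaluates gradients outside $X$. For example, take $X=[0,\infty)$, $m=16$, $L=\mu=1$, $f_i(x)=24x$ and $\bar x^0=1$. Then $\tau=1/2$, $\alpha=23/24$, $x^1=0$ and $u_{i_2}^2=-11/36$.

The original proof relies on the same reading. In \cite[Appendix A]{LY}, the inequality
\[
V_{\psi_i}(a,b)\ge\|\nabla\psi_i(a)-\nabla\psi_i(b)\|^2/(2\hat L),
\]
which holds for smooth convex functions on $\R^n$ \cite[Theorem 2.1.5]{Nes}, is applied to the pairs $(u_i^{t-1},u_i^t)$ and $(u_i^s,x_*)$. The auxiliary points in Lemma~\ref{lem:avg} and \eqref{lower} come from the standard proof of that inequality. They add no requirement, since the two estimates they give also follow from the inequality at those same pairs by completing a square.
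\end{remark}

\section{Nonconvex multi-block optimization}\label{sec:mb}
This section is not needed for Theorem~\ref{thm:main}. It applies Lemma~\ref{lem:avg} to the second method of \cite{LY}. Put $p=m-1\ge1$. After the last block of the constraint matrix is normalized to the identity, the problem treated there is
\begin{equation}\label{mb}
\min_{x\in X,\ u\in\R^n}\big\{F(x,u):=f(x)+f_m(u)\ :\ Ax+u=b\big\}.
\end{equation}
Here $X=X_1\times\dots\times X_p$ is closed and convex, $f(x)=\sum_{i=1}^pf_i(x_i)$, and $A=[A_1,\dots,A_p]\ne0$. Each $f_i$ with $i\le p$ satisfies \eqref{weak} on $X_i$, and $f_m$ satisfies \eqref{smooth} and \eqref{weak} on $\R^n$. Unlike \cite{LY}, we assume in this section that $L\ge2\mu$. This can always be arranged by running the method with a larger value of $L$.

\subsection{The Algorithm}
In outer iteration $\ell$, let $\psi_i=f_i+\mu\|\cdot-\bar x_i^{\ell-1}\|^2$ for $i\le p$ and $\psi_m=f_m+\mu\|\cdot-\bar u^{\ell-1}\|^2$. Let $z_*^\ell=(x_*^\ell,u_*^\ell)$ solve \eqref{mb} with every $f_i$ replaced by $\psi_i$, and put $\lambda^\ell=-\nabla\psi_m(u_*^\ell)$. Eliminating $u$ gives the optimality condition
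\begin{equation}\label{kkt}
\nabla f(x_*^\ell)+2\mu(x_*^\ell-\bar x^{\ell-1})+A^\top\lambda^\ell\in-N_X(x_*^\ell).
\end{equation}

\begin{algo}[RapDual \cite{LY}]\label{alg:dual}
Choose a feasible point $\bar z^0=(\bar x^0,\bar u^0)$. For $\ell=1,\dots,k$, start from $x^{-1}=x^0=\bar x^{\ell-1}$ and $u^0=\bar u^{\ell-1}$. For $t=1,\dots,s$, draw $j$ uniformly from $[p]$, independently of the past, and compute
\begin{align*}
\tilde x^t&=x^{t-1}+p\alpha(x^{t-1}-x^{t-2}),\qquad u^t=(b-A\tilde x^t+\tau u^{t-1})/(1+\tau),\\
x_j^t&=\argmin_{x_j\in X_j}\big\{\psi_j(x_j)-\la\nabla\psi_m(u^t),A_jx_j\ra+\tfrac\eta2\|x_j-x_j^{t-1}\|^2\big\},
\end{align*}
leaving the other blocks unchanged. Then put $\bar z^\ell=(\bar x^\ell,\bar u^\ell)=(x^s,u^s)$. At the end, return $\bar z^{\hat\ell}$ for an independent uniform $\hat\ell\in[k]$.
\end{algo}

In the notation of \cite{LY}, $g^t=-u^t$ and $y^t=-\nabla\psi_m(u^t)$. The final minimization over the last block performed there returns exactly $u^s$.

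\begin{theorem}\label{thm:dual}
Suppose that $L\ge2\mu$. Let $\bar A=\max_i\|A_i\|$ and
\[
\alpha=1-\frac2{p\big(\sqrt{1+8\hat L\bar A^2/\mu}+1\big)},\qquad \tau=\frac\alpha{1-\alpha},\qquad \eta=\frac{\mu(\alpha-1+1/p)}{1-\alpha}.
\]
Let $s=\lceil-\log\widehat M/\log\alpha\rceil$ with $\widehat M=(2+L/\mu)L^2/\mu^2$, and let $D$ be $F(\bar z^0)$ minus the optimal value of \eqref{mb}. Then
\begin{gather*}
\E\dist^2\big(\nabla f(x_*^{\hat\ell})+A^\top\lambda^{\hat\ell},-N_X(x_*^{\hat\ell})\big)\le\frac{6\mu D}k,\qquad
\E\|\nabla f_m(\bar u^{\hat\ell})+\lambda^{\hat\ell}\|^2\le\frac{16\mu D}k,\\
\E\|\bar x^{\hat\ell}-x_*^{\hat\ell}\|^2\le\frac{2\mu D}{kL^2},\qquad
\E\|A\bar x^{\hat\ell}+\bar u^{\hat\ell}-b\|^2\le\frac{2(\|A\|^2+1)\mu D}{kL^2}.
\end{gather*}
\end{theorem}

\subsection{Convergence analysis for RapDual}
With $\beta=1/(1-\alpha)$, the parameters now satisfy
\begin{equation}\label{relations2}
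\beta=1+\tau,\qquad \tau=\alpha\beta,\qquad p(\eta+\mu)=\mu\beta,\qquad \eta\beta=2p\hat L\bar A^2 .
\end{equation}
As before, we begin with one inner loop.

\begin{lemma}\label{lem:dual}
Under the hypotheses of Theorem~\ref{thm:dual}, $\E\|\bar z^\ell-z_*^\ell\|^2\le\frac{4\mu^2}{3L^2}\,\E\|\bar z^{\ell-1}-z_*^\ell\|^2$.
\end{lemma}

\begin{proof}
Condition on the earlier loops and translate so that $z_*^\ell=0$, which makes $b=0$. Put $h=V_{\psi_m}(\cdot,0)$, $G_t=\nabla h(u^t)$, $q^t=pA(x^t-x^{t-1})$ and
\[
\Phi_t=\tfrac{\mu\beta}2\|x^t\|^2+\beta h(u^t)-\la G_t,q^t\ra+\tfrac{\hat L}\beta\|q^t\|^2 .
\]
Lemma~\ref{lem:avg} with $w=\alpha q^{t-1}$ and $z=-Ax^{t-1}-w$ gives
\begin{equation}\label{dual1}
\beta\big[h(u^t)-\alpha h(u^{t-1})\big]\le-\la G_t,Ax^{t-1}\ra-\alpha\la G_{t-1},q^{t-1}\ra+\tfrac{\alpha\hat L}{2\beta}\|q^{t-1}\|^2 .
\end{equation}
Optimality of $x_j^t$, condition \eqref{kkt} and the $\mu$-strong convexity of $\psi_j$ give
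\[
\mu\|x_j^t\|^2+\eta\la x_j^t-x_j^{t-1},x_j^t\ra\le\la G_t,A_jx_j^t\ra .
\]
Expand the inner product on the left, discard $\frac\mu2\|x_j^t\|^2$, and multiply by $p$. Only block $j$ moves, so $\frac{p\eta}2\|x_j^t-x_j^{t-1}\|^2\ge\frac{\hat L}\beta\|q^t\|^2$ by \eqref{relations2}. We obtain
\[
\tfrac{\mu\beta}2\big(\|x^t\|^2-\|x^{t-1}\|^2\big)-\la G_t,q^t\ra+\tfrac{\hat L}\beta\|q^t\|^2\le p\la G_t,A_jx_j^{t-1}\ra-\tfrac{p\mu}2\|x_j^{t-1}\|^2 .
\]
Since $G_t$ does not depend on $j$, the right-hand side has average $\la G_t,Ax^{t-1}\ra-\frac\mu2\|x^{t-1}\|^2$ over $j$. Adding \eqref{dual1} yields $\E\Phi_t\le\alpha\E\Phi_{t-1}$.

Let $r=q^s/\beta$. The quadratic bounds on $h$ and $\hat L\ge3\mu$ show that
\begin{align*}
\Phi_s/\beta&\ge\tfrac\mu2\|x^s\|^2+h(u^s-r)+\tfrac{\hat L}2\|r\|^2\\
&\ge\tfrac\mu2\big(\|x^s\|^2+\|u^s-r\|^2+3\|r\|^2\big)\ge\tfrac{3\mu}8\|\bar z^\ell\|^2 .
\end{align*}
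The claim follows, because $\Phi_0/\beta\le\frac{\hat L}2\|\bar z^{\ell-1}\|^2$ and $\alpha^s\le\mu^3/(\hat LL^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dual}}]
We follow the outer argument of \cite{LY}. Put $z_*^0=\bar z^0$, $a_\ell=\E\|\bar z^{\ell-1}-z_*^\ell\|^2$ and $e_\ell=\E\|\bar z^\ell-z_*^\ell\|^2$. Since $z_*^{\ell-1}$ is feasible for the $\ell$-th subproblem,
\[
\E F(z_*^\ell)+\mu a_\ell\le\E F(z_*^{\ell-1})+\mu e_{\ell-1}.
\]
Here $e_0=0$, and $e_\ell\le\frac{4\mu^2}{3L^2}a_\ell\le a_\ell/3$ by Lemma~\ref{lem:dual}. Summing gives $\sum_\ell a_\ell\le3D/(2\mu)$ and $\sum_\ell e_\ell\le2\mu D/L^2$.

Now use \eqref{kkt}, the identity $\nabla f_m(u_*^\ell)+\lambda^\ell=2\mu(\bar u^{\ell-1}-u_*^\ell)$, the smoothness of $f_m$, and $Ax_*^\ell+u_*^\ell=b$. For a fixed index $\ell$, they bound the four expectations in the theorem by $4\mu^2a_\ell$, $2L^2e_\ell+8\mu^2a_\ell$, $e_\ell$ and $(\|A\|^2+1)e_\ell$, respectively. Averaging over $\ell\in[k]$ finishes the proof.
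\end{proof}

\section{Concluding remarks}\label{sec:end}
We have proved the main theorem of \cite{LY} for the original method and parameters, for every $m\ge1$ and all $0<\mu\le L$, with smaller constants. The proof uses only the quadratic bounds \eqref{twosided} and first-order optimality conditions. The same lemma on averaging steps underlies the inner loops of both RapGrad and RapDual.

The argument also shows where the factor $\log(L/\mu)$ in the length of the inner loop comes from. Its sources are the factor $c$ lost in passing from Bregman distances to squared norms in Theorem~\ref{thm:inner}, and the accuracy demanded by the second bound of Theorem~\ref{thm:main}. We do not know whether the first bound alone remains valid, up to a constant, with $s=\mathcal O(m+\sqrt{mL/\mu})$.

\end{document}
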